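# Detection Limits for Continuous Heterogeneity within Latent Groups: The Role of Dimension and Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much within-group heterogeneity a linear panel with $K$ latent groups and $p$ regressors can conceal from every test. Each slope is a group centre plus a deviation $\tau\xi_i$, where $\xi_i$ has a fixed density on $\mathbb R^p$ with enough moments. We take $K$ and $p$ fixed, the regressors strictly exogenous, the errors independent, the group shares above a sufficiently small constant, and the centres unrestricted. Let $m$ be the smallest integer with $\binom{m+p}{p}>K$. For the least favourable density, the detection boundary is $\tau\asymp T^{-1/2}N^{-1/(4m)}$. With at most two regressors, this is the boundary for *every* density, the Gaussian included. With three or more regressors the density matters: when $K=p+1$, symmetric densities have boundary $T^{-1/2}N^{-1/6}$, against $T^{-1/2}N^{-1/8}$ in the least favourable case. A single test attains all these rates without classifying the units, and it needs only bounded error variances.

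## 1 Introduction

Latent group models offer a compromise between pooling a panel and estimating each unit separately; see Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016). They require the members of a group to have identical slopes. Chrysikou and Kapetanios (2024), CK hereafter, relax this to $\beta_i=\alpha_k+\eta_i$, where $\eta_i$ has a density on $\mathbb R^p$, and they propose tests of $\eta_i=0$.

The CK tests treat the estimated groups as correct under the null, although the centres are only assumed to be distinct. When centres differ by no more than the noise in unit-level estimates, the groups cannot be recovered, and differences between groups can be confused with heterogeneity within them. We ask how small a departure from $\eta_i=0$ any test can detect, uniformly over the centres.

With a single group, or known groups, the relevant scale is $T^{-1/2}N^{-1/4}$; see Pesaran and Yamagata (2008). Akgun and Okui (2025) study inference on group coefficients without separation, and Nishi (2026) studies $k$-means when some units depart from their group. These papers do not concern the power of tests for heterogeneity within latent groups.

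The closest work is on finite mixtures. Moment matrices and Gauss quadrature were used there by Lindsay (1989), and sharp scalar rates are due to Heinrich and Kahn (2018) and Wu and Yang (2020). The last paper obtains the rate $N^{-1/(2K)}$ for an unknown Gaussian variance. This corresponds to our boundary when $p=1$, and we claim no novelty for that exponent. Doss et al. (2023) show that, in fixed dimension, the worst-case rate for estimating a mixing distribution is the scalar one. Gassiat and Naulet (2026) study the number of components under separation. Dimension is known to help when the centres are linearly independent or generic; see Hsu and Kakade (2013), Anderson et al. (2014) and Agostini, Améndola and Ranestad (2021). Our bounds hold over all configurations of centres.

Write $\eta_i=\tau\xi_i$, call the law $F$ of $\xi_i$ the *shape*, and define

$$m=m(K,p)=\min\Big\{j:\binom{j+p}{p}>K\Big\}.\tag{1}$$

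Thus $m=K$ when $p=1$, $m=1$ when $K\le p$, and $m$ grows like $K^{1/p}$. We work with fixed $K$ and $p$, strictly exogenous regressors, independent errors, a small lower bound on group shares, and shapes with a density and $4m$ moments. We make three contributions.

First, the boundary for the least favourable shape is $T^{-1/2}N^{-1/(4m)}$. Moreover, for any shape, the known-groups rate is attainable if and only if $K\le p$.

Second, with two regressors every shape is least favourable. The usual lower-bound argument replaces $F$ by a quadrature rule. It cannot prove this, because the required rules do not always exist for the Gaussian law. We instead choose the centres under the alternative so that small changes in their positions and shares absorb heterogeneity of any shape.

Third, this universality fails in every dimension $p\ge3$. There we find the exact rate for all symmetric shapes when $K<(p+1)(p+2)/2$.

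Section 2 gives the model and the boundaries, Section 3 constructs the test, and Section 4 concludes. Proofs are in the Appendix and use no theorem of CK.

**Notation.** $\mathcal P_d$ is the space of real polynomials on $\mathbb R^p$ of degree at most $d$, so $\dim\mathcal P_d=\binom{d+p}{p}$. Multi-indices are denoted by $\mathbf j$, and $\Delta$ is the Laplacian. We write $\nu(q)=\int q\,d\nu$, $F_\tau$ for the law of $\tau\xi_i$, and $*$ for convolution. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices, and $\Lambda_{\min}$ is the smallest eigenvalue. Constants $c,C>0$ may depend on $K,p,F$ and the constants in the assumptions, but not on $N,T,\tau$ or the centres.

## 2 Theoretical considerations

For $i\le N$ and $t\le T$, let

$$y_{it}=\mu_i+x_{it}'\beta_i+\varepsilon_{it},\qquad \beta_i=\alpha_k+\tau\xi_i\quad\text{for } i\in G_k. \tag{2}$$

The fixed effects $\mu_i$, the centres $\alpha_1,\dots,\alpha_K\in\mathbb R^p$ and the partition $G_1,\dots,G_K$ are unknown. The integers $K$ and $p$ are fixed and known. Limits are taken as $N\to\infty$, and $T$ may be bounded or grow at any rate.

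**Assumption 2.1.** For some positive constants $\sigma,\underline c,\bar c$:

1. The errors are independent of each other and of the $\xi_i$, with mean zero and variance at most $\sigma^2$.
2. The regressors are non-random, and $\sum_t\|x_{it}\|^2\le\bar cT$ for every $i$.
3. The periods can be split into $2m$ blocks such that, for every unit and block, $\Lambda_{\min}(\sum_t\dot x_{it}\dot x_{it}')\ge\underline cT$. The sum is over the block, and $\dot x_{it}$ is the deviation from the block mean.

**Assumption 2.2.**

1. The $\xi_i$ are i.i.d. with law $F$. This law has a Lebesgue density, mean zero, covariance $\Sigma$, and $E\|\xi_i\|^{4m}<\infty$.
2. $|G_k|/N\ge\pi_0$ for all $k$, where $\pi_0\in(0,\pi^*]$ is fixed. The constant $\pi^*=\pi^*(K,p)>0$ is specified in Section A.1.

**Remark 1.** The restriction $\pi_0\le\pi^*$ is used only in the lower bounds. We allow centres to coincide. Requiring them to be distinct changes no result, since the Gaussian laws used in the lower bounds are continuous in the centres in total variation.

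We test $H_0:\tau=0$ against $H_1:\tau\ge\tau_N$, where $\tau_N>0$. The minimax risk is

$$\mathcal R(\tau_N)=\inf_\psi\Big\{\sup_{H_0}E\psi+\sup_{H_1}E(1-\psi)\Big\}.$$

The suprema run over the fixed effects, centres, partitions and error laws allowed above. The infimum runs over all tests, including those that use $F$.

**Definition 1.** Let $r_\gamma=T^{-1/2}N^{-1/(2\gamma)}$. The shape $F$ is *detectable at order* $\gamma$ if $\mathcal R(\tau_N)\to0$ whenever $\tau_N/r_\gamma\to\infty$. It is *hidden to order* $\gamma$ if $\mathcal R(\tau_N)\to1$ whenever $\tau_N/r_\gamma\to0$. If both hold, $F$ has *detection order* $\gamma$, and $r_\gamma$ is its detection boundary.

A larger order means a harder problem. The known-groups rate corresponds to order 2.

**Theorem 1.** *Under Assumptions 2.1 and 2.2, the following hold for all $K$ and $p$.*

1. *Every shape is detectable at order $2m$ and hidden to order $m+1$.*
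2. *Some shape with a continuous, compactly supported density has detection order $2m$.*

**Remark 2.** By part 1, a shape has detection order 2 exactly when $K\le p$. The upper bound has a simple source. Some non-zero polynomial of degree at most $m$ vanishes at all $K$ centres, so its square averages to zero over the slopes under $H_0$. No such polynomial exists when the slopes have a density. Part 2 uses the cubature formulas of Berens, Schmid and Xu (1995).

### 2.1 One or two regressors

The shape in Theorem 1(2) is special, and one might expect familiar shapes to be easier to detect. In the plane they are not.

**Theorem 2.** *Under Assumptions 2.1 and 2.2, if $p\le2$, then for every $K$ every shape has detection order $2m$.*

**Remark 3.** For a centrally symmetric density in the plane, a cubature formula of degree $2m-1$ needs at least $m(m+1)/2+\lfloor m/2\rfloor$ nodes (Möller, 1979). Theorem 2 already applies at $K=m(m+1)/2$. For example, three homogeneous groups cannot reproduce the first three moments of one Gaussian group, but they can reproduce those of three suitably placed Gaussian groups.

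**Remark 4.** For any fixed $M$, the lower bound in Theorem 2 persists if the centres must be at least $M\tau_N$ apart under both hypotheses; take $\epsilon$ small in Lemma A.2. For compactly supported $F$, it therefore holds even when the groups occupy disjoint regions.

### 2.2 Three or more regressors

**Theorem 3.** *Let Assumptions 2.1 and 2.2 hold, let $p\ge3$, and suppose that all third moments of $F$ vanish.*

1. *If $K=p+1$, then $F$ has detection order 3.*
2. *If $p+2\le K<(p+1)(p+2)/2$, then $F$ has detection order 4.*
3. *Suppose that an invertible linear image of $F$ is invariant under coordinate sign changes, as holds for Gaussian $F$. If $K\ge|\{z\in\mathbb Z^p:\sum_l|z_l|\le m-1\}|$, then $F$ has detection order $2m$.*

**Remark 5.** When $K=p+1$ we have $m=2$, so Theorem 1(2) supplies a shape of order 4. Hence the boundary is independent of the shape for all $K$ if and only if $p\le2$. For fixed $m$, the threshold in part 3 is $O(p^{m-1})$. It covers a proportion $1-O(1/p)$ of the values of $K$ with $m(K,p)=m$.

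Table 1 collects the results for Gaussian heterogeneity, the shape used in the simulations of CK.

| | $K=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $p=1$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 |
| $p=2$ | 2 | 2 | 4 | 4 | 4 | 6 | 6 | 6 | 6 |
| $p=3$ | 2 | 2 | 2 | 3 | 4 | 4 | 4 | 4 | 4 |
| $p=4$ | 2 | 2 | 2 | 2 | 3 | 4 | 4 | 4 | 4 |

*Table 1: Detection order $\gamma$ of a non-singular Gaussian shape. The boundary is $T^{-1/2}N^{-1/(2\gamma)}$.*

## 3 Heterogeneity inference

Let $b_{i1},\dots,b_{i,2m}$ be the least squares estimators of $\beta_i$ from the $2m$ blocks, each computed with its own intercept. Given $\beta_i$, they are independent and unbiased.

For $q\in\mathcal P_{2m}$, let $q^\sharp$ be its polar form. This is the unique symmetric function of $2m$ vectors that is affine in each and satisfies $q^\sharp(b,\dots,b)=q(b)$. For a monomial, it takes the factors from different blocks and averages over the ways of doing so. Set

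$$\widehat L(q)=\frac1N\sum_{i=1}^Nq^\sharp(b_{i1},\dots,b_{i,2m}).$$

Let $\mathcal G$ be the set of probability measures $\sum_{k=1}^Kw_k\delta_{a_k}$ with all $w_k\ge\pi_0$. For $s>0$ and $\nu\in\mathcal G$, define

$$|q|_s^2(b)=\sum_{\mathbf j}s^{2|\mathbf j|}\{\partial^{\mathbf j}q(b)\}^2,\qquad \|q\|_{\nu,s}^2=\nu(|q|_s^2).$$

The sum includes $\mathbf j=0$, and $\|\cdot\|_{\nu,s}$ is a Euclidean norm on $\mathcal P_{2m}$. Our statistic is a weighted distance from the estimated moments to those of $K$ homogeneous groups:

$$\widehat J=\sqrt N\,\inf_{\nu\in\mathcal G}\ \sup_{0\ne q\in\mathcal P_{2m}}\frac{|\widehat L(q)-\nu(q)|}{\|q\|_{\nu,T^{-1/2}}}.\tag{3}$$

It does not involve $F$. We reject $H_0$ when $\widehat J>\kappa$.

**Theorem 4.** *Let Assumptions 2.1 and 2.2 hold. Take $\gamma=2m$ in general, or $\gamma=3$ in the setting of Theorem 3(1). There are constants $C_0$ and $C_1$, with $C_0$ independent of $F$, such that for all $N$, $T$ and $\kappa>0$:*

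1. *If $\tau=0$, then $P(\widehat J>\kappa)\le C_0/\kappa^2$.*
2. *If $\sqrt N\min(1,\sqrt T\tau)^\gamma\ge C_1\kappa$, then $P(\widehat J\le\kappa)\le C_1/\kappa^2$.*

**Remark 6.** If $\tau_N/r_\gamma\to\infty$, then $\sqrt N\min(1,\sqrt T\tau_N)^\gamma\to\infty$. Letting $\kappa\to\infty$ more slowly proves every detectability claim in Theorems 1–3.

## 4 Discussion

The cost of not knowing the groups depends on the number of groups relative to the number of heterogeneous coefficients. CK select more than one group in eight applications. Three have $K\le p$, dimensions at which latent grouping costs nothing in rate. Two have $(p,K)=(2,3)$. At those dimensions no uniformly valid test improves on $T^{-1/2}N^{-1/8}$, even if the heterogeneity and the errors are known to be Gaussian. The other three have one regressor and orders 6 or 8.

For $p\ge3$ and $K>p$, outside Theorem 1(2) and Theorem 3, we only place the difficulty of a given shape between orders $m+1$ and $2m$. Our results concern rates, and the critical values from Theorem 4 are conservative. Sharp constants, serially dependent errors and dynamic panels remain open.

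## Appendix

## A Theoretical Appendix

Section A.1 proves the theorems, Section A.2 states the lemmas that they use, and Section A.3 proves those lemmas.

### A.1 Proofs of main results

By Remark 6, Theorems 1–3 require only lower bounds. A *match of degree $d$* for $F$ consists of a number $\epsilon>0$ and probability measures $\rho,\nu$, each with at most $K$ atoms, such that

$$(\rho*F_\epsilon)(q)=\nu(q)\qquad\text{for all }q\in\mathcal P_d.$$

By Lemma A.1, a match of degree $d$, with $1\le d\le2m-1$, shows that $F$ is hidden to order $d+1$. In every match below, the weights are at least some $w_*>0$ depending only on $(K,p)$. We set $\pi^*=w_*/(2K)$. Invertible linear maps preserve matches, so we may take $\Sigma=I$ when using Lemma A.2.

Call a finite set $A\subset\mathbb R^p$ *$d$-absorbing* if the only $q\in\mathcal P_d$ satisfying

$$q(a)=0,\qquad\nabla q(a)=0,\qquad\Delta q(a)\ge0\qquad\text{for all }a\in A\tag{A.1}$$

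is $q=0$. Adding points preserves this property. By Lemma A.2, a $d$-absorbing set with at most $K$ points gives a match of degree $d$ for every shape.

We also use a standard interpolation fact. For distinct reals $s_0,\dots,s_n$, the points $(s_{j_1},\dots,s_{j_p})$ with $|\mathbf j|\le n$ are *unisolvent* for $\mathcal P_n$: evaluation at them is a bijection. Indeed, the basis $\prod_l\prod_{i<j_l}(b_l-s_i)$ has a triangular evaluation matrix with non-zero diagonal.

#### Proof of Theorem 1

*Part 1.* The set $\{\mathbf j\in\mathbb N_0^p:|\mathbf j|\le m-1\}$ has $\binom{m-1+p}{p}\le K$ points and is unisolvent for $\mathcal P_{m-1}$. If $q\in\mathcal P_m$ satisfies (A.1) on it, every first derivative of $q$ vanishes identically. Then $q$ is constant, hence zero. The set is therefore $m$-absorbing.

*Part 2.* We use the construction of Berens, Schmid and Xu (1995). For $s\in[-1,1]^p$, let $e(s)$ be the vector of the $p$ elementary symmetric polynomials, and let $V(s)=\prod_{i<j}(s_i-s_j)$. Let $F^\circ$ be the law of $e(s)$ when $s$ has density proportional to $V(s)^2\prod_i(1-s_i^2)$.

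On $\{s_1\le\dots\le s_p\}$, the map $e$ is a homeomorphism onto its image, with absolute Jacobian $|V|$. So $F^\circ$ has density proportional to $|V(s)|\prod_i(1-s_i^2)$ at $e(s)$. This vanishes on the boundary of the compact support and is continuous on $\mathbb R^p$.

Put $n=m+p-1$. The $n$-point Gauss rule for the weight $1-s^2$ has positive weights and is exact to degree $2n-1$. For $q\in\mathcal P_{2m-1}$, the polynomial $q(e(s))V(s)^2$ has degree at most $2m-1+2(p-1)=2n-1$ in each variable. The product Gauss rule thus integrates it exactly.

Terms with a repeated node vanish, and the others give $\binom np\le K$ distinct values of $e(s)$. Hence a probability measure $\nu$ with at most $K$ atoms agrees with $F^\circ$ on $\mathcal P_{2m-1}$. Translate both to have mean zero, and let $F$ be the translate of $F^\circ$. With $\rho=\delta_0$ and $\epsilon=1$, we have a match of degree $2m-1$. ∎

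#### Proof of Theorem 2

If $p=1$, any $K=m$ distinct points are $(2m-1)$-absorbing, because (A.1) gives $m$ double zeros. For $p=2$, take

$$A=\{a_{ij}=(i+j,\ ij):0\le i<j\le m\},$$

a lattice of the type studied by Chung and Yao (1977). It has $m(m+1)/2\le K$ points. We show that it is $(2m-1)$-absorbing.

For $k=0,\dots,m$, let $\ell_k(b)=b_2-kb_1+k^2$. Then $\ell_k(a_{ij})=(k-i)(k-j)$, so each line $\ell_k=0$ contains $m$ points of $A$.

Let $q\in\mathcal P_{2m-1}$ satisfy (A.1). Its restriction to each line has $m$ double zeros and therefore vanishes. If $m=1$, this gives $q=0$. Otherwise,

$$q=r\,\ell_0\cdots\ell_m,\qquad r\in\mathcal P_{m-2}.$$

Put $\omega_i=\prod_{k\ne i}(i-k)$. Since $\nabla\ell_i'\nabla\ell_j=1+ij$,

$$\Delta q(a_{ij})=2(1+ij)\,r(a_{ij})\prod_{k\ne i,j}(k-i)(k-j)=-\frac{2(1+ij)}{(i-j)^2}\,\omega_i\omega_j\,r(a_{ij}).$$

Define $f(s,t)=(s-t)^2r(s+t,st)$. By (A.1),

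$$\frac{f(i,j)}{\omega_i\omega_j}\le0\qquad\text{for all }0\le i,j\le m.\tag{A.2}$$

The divided difference $\sum_{i=0}^m g(i)/\omega_i$ is zero whenever $\deg g<m$. The total degree of $f$ is at most $2m-2$, so each of its monomials has degree below $m$ in at least one variable. Consequently,

$$\sum_{i,j=0}^m\frac{f(i,j)}{\omega_i\omega_j}=0.$$

With (A.2), this shows that $f$ vanishes on $\{0,\dots,m\}^2$. As $f$ has degree at most $m$ in each variable, $f=0$. Thus $r$ vanishes on an open set, and $q=0$. ∎

#### Proof of Theorem 3

*Part 1.* Here $m=2$, and Theorem 1(1) shows that $F$ is hidden to order 3.

*Part 2.* Again $m=2$. Let $\nu$ be uniform on the $p+1$ vertices of a simplex, with mean zero and covariance $2\Sigma$. Let $\nu^{(2)}$ be its dilation by a factor of two, and put $\rho=\frac78\delta_0+\frac18\nu^{(2)}$. Then $\rho$ has $p+2$ atoms, mean zero, covariance $\Sigma$, and the same third moments as $\nu$. Second and third moments of centred laws add under convolution. So $\epsilon=1$ gives a match of degree 3.

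*Part 3.* We may take $F$ itself to be sign-invariant. Let $Z$ be the lattice set in the statement, and let $\rho$ be uniform on $Z$. For a sign-invariant measure, the only moments of degree at most $2m-1$ that can be non-zero are those of $b^{2\mathbf j}$ with $|\mathbf j|\le m-1$.

The distinct points $(z_1^2,\dots,z_p^2)$, $z\in Z$, are unisolvent for $\mathcal P_{m-1}$. Hence a unique sign-invariant signed measure $\nu_\epsilon$ on $Z$ agrees with $\rho*F_\epsilon$ on $\mathcal P_{2m-1}$. It is a fully symmetric interpolatory rule in the sense of Genz (1986). As $\epsilon\to0$, it converges to $\rho$. For small $\epsilon$ its weights exceed $1/(2|Z|)$, which gives a match of degree $2m-1$. ∎

#### Proof of Theorem 4

Let $s=T^{-1/2}$, $u=\max(s,\tau)$, $\rho=\sum_k(|G_k|/N)\delta_{\alpha_k}$ and $Q=\rho*F_\tau$. The errors $e_{ij}=b_{ij}-\beta_i$ are centred and independent of each other and of $\beta_i$. They satisfy $E\|e_{ij}\|^2\le p\sigma^2s^2/\underline c$. By uniqueness of the polar form,

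$$q^\sharp(b_{i1},\dots,b_{i,2m})=\sum_{S\subseteq\{1,\dots,2m\}}\frac{(2m-|S|)!}{(2m)!}\,D^{|S|}q(\beta_i)[e_{ij}:j\in S].$$

Given $\beta_i$, this has mean $q(\beta_i)$ and second moment at most $C|q|_s^2(\beta_i)$. Taylor's formula gives

$$|q|_u(a+\tau\xi)\le C(1+\|\xi\|)^{2m}\,|q|_u(a).\tag{A.3}$$

Since $|q|_s\le|q|_u$, we obtain $E\widehat L(q)=Q(q)$ and $\operatorname{Var}\widehat L(q)\le C\|q\|_{\rho,u}^2/N$. Summing over an orthonormal basis of $\mathcal P_{2m}$,

$$E\sup_{q\ne0}\frac{|\widehat L(q)-Q(q)|^2}{\|q\|_{\rho,u}^2}\le\frac CN.\tag{A.4}$$

If $\tau=0$, then $Q=\rho\in\mathcal G$, $u=s$, and the constant does not involve $F$. Markov's inequality gives part 1.

Now let $\tau>0$. Outside an event of probability at most $C/\kappa^2$, the supremum in (A.4) is at most $\kappa^2/N$. If also $\widehat J\le\kappa$, some $\nu\in\mathcal G$ satisfies

$$|Q(q)-\nu(q)|\le\frac{2\kappa}{\sqrt N}\big(\|q\|_{\rho,u}+\|q\|_{\nu,u}\big)\qquad\text{for all }q\in\mathcal P_{2m}.$$

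Divide all slopes by $u$, and apply Lemma A.3 with $\theta=\tau/u=\min(1,\sqrt T\tau)$. It gives $2\kappa/\sqrt N\ge c\theta^\gamma$. For $C_1$ large, this contradicts the hypothesis of part 2. ∎

### A.2 Auxiliary Lemmas

Throughout, $F$ satisfies Assumption 2.2(1).

**Lemma A.1.** *Let Assumption 2.1 hold and $1\le d\le2m-1$. If $F$ has a match of degree $d$ whose weights are all at least $2K\pi_0$, then $F$ is hidden to order $d+1$.*

**Lemma A.2.** *Let $\Sigma=I$ and $d\le2m-1$, and let $A=\{a_1,\dots,a_K\}$ be $d$-absorbing. For every sufficiently small $\epsilon>0$, there is a match $(\epsilon,\rho,\nu)$ of degree $d$ with $\rho$ supported on $A$. As $\epsilon\to0$, the atoms of $\nu$ converge to the $a_k$. Both weight vectors converge to a strictly positive vector that depends only on $A$ and $d$.*

**Lemma A.3.** *Let $0<\theta\le1$, $\rho,\nu\in\mathcal G$ and $Q=\rho*F_\theta$. Suppose that*

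$$|Q(q)-\nu(q)|\le\delta\big(\|q\|_{\rho,1}+\|q\|_{\nu,1}\big)\qquad\text{for all }q\in\mathcal P_{2m}.\tag{A.5}$$

*Then $\delta\ge c\theta^{2m}$. In the setting of Theorem 3(1), $\delta\ge c\theta^3$.*

**Lemma A.4.** *Let $p\ge3$ and $K=p+1$. Suppose that $\rho,\nu\in\mathcal G$ have mean zero and that $\operatorname{Cov}\rho\preceq\operatorname{Cov}\nu=I$. With $M_3$ denoting the tensor of third moments,*

$$\|I-\operatorname{Cov}\rho\|\le C\,\|M_3(\rho)-M_3(\nu)\|.$$

### A.3 Proofs of auxiliary Lemmas

#### Proof of Lemma A.1

We combine the moment-matching bound used by Wu and Yang (2020) with a truncation.

Translate the match so that $\nu$ and $Q=\rho*F_\epsilon$ have mean zero. By splitting atoms, write each of $\rho,\nu$ with exactly $K$ labelled atoms of weight at least $2\pi_0$. Draw the group labels independently, using the weights of $\nu$ under the null and those of $\rho$ under the alternative. Take the centres to be the corresponding atoms multiplied by $\tau_N/\epsilon$. The share restriction holds with probability tending to one. It therefore suffices to show that the two resulting laws of the data merge in total variation.

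Take $\mu_i=0$, $N(0,\sigma^2)$ errors, and $\tau=\tau_N$ under the alternative. Let $X_i$ be the $T\times p$ regressor matrix and $B=\tau_NX_i/(\epsilon\sigma)$. Given $\zeta$, the vector $y_i/\sigma$ is $N(B\zeta,I_T)$, where $\zeta\sim\nu$ under the null and $\zeta\sim Q$ under the alternative. Also,

$$\|B\|\le h:=\tau_N\sqrt{\bar cT}/(\epsilon\sigma).$$

The condition $\tau_N/r_{d+1}\to0$ means that $Nh^{2d+2}\to0$. We may thus assume $h\|\zeta\|\le1$ on the support of $\nu$.

Let $g$ and $f$ be the null and alternative densities of $y_i/\sigma$, and let $\varphi$ be the $N(0,I_T)$ density. Since $\nu$ is centred, Jensen's inequality gives $g\ge e^{-1/2}\varphi$. Write $f=f_1+f_2$, where $f_1$ is the contribution of $\{h\|\zeta\|\le1\}$. Markov's inequality gives $\int f_2\le Ch^{2d+2}$, and

$$\int(\sqrt f-\sqrt g)^2\le2\int f_2+2e^{1/2}\int\frac{(f_1-g)^2}{\varphi}.$$

Let $\lambda$ be the restriction of $Q$ to $\{h\|\zeta\|\le1\}$, minus $\nu$. Then

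$$\int\frac{(f_1-g)^2}{\varphi}=\iint e^{\langle B\zeta,B\tilde\zeta\rangle}\,d\lambda(\zeta)\,d\lambda(\tilde\zeta)=\sum_{j\ge0}\frac1{j!}\Big\|\int(B\zeta)^{\otimes j}d\lambda\Big\|^2.$$

Each norm on the right is at most $h^{d+1}\int\|\zeta\|^{d+1}d(Q+\nu)$. For $j\le d$, this is because the match leaves only the integral over $\{h\|\zeta\|>1\}$. For $j>d$, it is because $h\|\zeta\|\le1$ on the support of $\lambda$.

The squared Hellinger distance is therefore at most $Ch^{2d+2}$ per unit, and at most $CNh^{2d+2}\to0$ for the panel. ∎

#### Proof of Lemma A.2

For $w_k>0$, $u_k\in\mathbb R$ and $v_k\in\mathbb R^p$, define an element of the dual space $\mathcal P_d^*$ by

$$\Psi_\epsilon(w,u,v)(q)=\frac1{\epsilon^2}\sum_k\Big\{w_kEq(a_k+\epsilon\xi)-(w_k+\epsilon^2u_k)\,q\Big(a_k+\frac{\epsilon^2v_k}{w_k}\Big)\Big\}.$$

Since $E\xi=0$ and $\Sigma=I$, this is a polynomial in $\epsilon$ with coefficients smooth in $(w,u,v)$, and

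$$\Psi_0(w,u,v)(q)=\sum_k\big\{\tfrac12w_k\Delta q(a_k)-u_kq(a_k)-v_k'\nabla q(a_k)\big\}.$$

The map $\Psi_0$ is linear, so the image of $\{w\ge0\}$ is a convex cone in $\mathcal P_d^*$. If this cone were not the whole space, there would be a non-zero $q$ on which all its elements are non-negative. That $q$ would satisfy (A.1), which is impossible.

Thus $\Psi_0$ is onto, and $-\Psi_0(\mathbf 1,0,0)=\Psi_0(\bar w,u,v)$ for some $\bar w\ge0$ and some $u,v$. The point $(\mathbf 1+\bar w,u,v)$ is a zero of $\Psi_0$ with strictly positive weights, and it does not depend on $F$.

By the implicit function theorem, $\Psi_\epsilon$ has zeros converging to this point as $\epsilon\to0$. At such a zero, put

$$\rho=\sum_kw_k\delta_{a_k},\qquad\nu=\sum_k(w_k+\epsilon^2u_k)\,\delta_{a_k+\epsilon^2v_k/w_k}.$$

For small $\epsilon$ both measures are positive, and $\rho*F_\epsilon$ agrees with $\nu$ on $\mathcal P_d$. Taking $q=1$ shows that their masses are equal. Dividing by this mass completes the proof. ∎

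#### Proof of Lemma A.3

We drop the subscript 1 from the norms and may assume that $\delta$ is below a small constant. Since the weights are at least $\pi_0$, the Leibniz rule gives $\|r_1r_2\|_\nu\le C\|r_1\|_\nu\|r_2\|_\nu$ for $r_1,r_2\in\mathcal P_m$. The same holds for $\rho$.

*The general bound.* For $r\in\mathcal P_m$, apply (A.5) to $q=\sum_{\mathbf j}(\partial^{\mathbf j}r)^2$. Using (A.3),

$$\|r\|_\nu^2\le C\|r\|_\rho^2+C\delta\big(\|r\|_\rho^2+\|r\|_\nu^2\big).$$

Hence $\|r\|_\nu\le C\|r\|_\rho$. As $\dim\mathcal P_m>K$, we can choose $r\ne0$ vanishing at all atoms of $\nu$. Applying (A.5) to $r^2$ gives

$$Q(r^2)\le C\delta\|r\|_\rho^2.\tag{A.6}$$

Since $F$ has a density, the quadratic form $f\mapsto Ef(\xi)^2$ is positive definite on $\mathcal P_m$. Apply this to $f=r(a+\theta\,\cdot)$ and integrate over $a\sim\rho$:

$$Q(r^2)\ge c\sum_{\mathbf j}\theta^{2|\mathbf j|}\rho\big((\partial^{\mathbf j}r)^2\big)\ge c\theta^{2m}\|r\|_\rho^2.\tag{A.7}$$

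Together, (A.6) and (A.7) give $\delta\ge c\theta^{2m}$.

For the second claim we have $m=2$, and we distinguish two cases.

*Case 1: $\Lambda_{\min}(\operatorname{Cov}\rho)\ge1$.* Let $H$ be the constant Hessian of $r$. Then

$$\rho(\|\nabla r\|^2)\ge\operatorname{tr}\{H(\operatorname{Cov}\rho)H\}\ge\operatorname{tr}H^2.$$

The terms with $|\mathbf j|\le1$ in (A.7) now give $Q(r^2)\ge c\theta^2\|r\|_\rho^2$. By (A.6), $\delta\ge c\theta^2\ge c\theta^3$.

*Case 2: $\Lambda_{\min}(\operatorname{Cov}\rho)<1$.* Let $\Gamma=\operatorname{Cov}\rho+\theta^2\Sigma$ and $\ell=\Lambda_{\min}(\Gamma)^{1/2}$, so that $c\theta\le\ell\le C$. Put $e=\delta\ell^{-3}$. We may assume that $e$ is below a small constant, as otherwise $\delta\ge c\theta^3$.

Change coordinates to $z=\Gamma^{-1/2}(b-\int b\,d\rho)$, and mark the transformed measures with a tilde. The atoms of $\tilde\rho$ have norm at most $\sqrt{p/\pi_0}$. Let $R$ be the larger of 1 and the greatest norm of an atom of $\tilde\nu$.

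Each derivative in $b$ of a monomial in $z$ replaces one factor by an entry of $\Gamma^{-1/2}$. So (A.5) gives

$$|\tilde Q(z^{\mathbf j})-\tilde\nu(z^{\mathbf j})|\le C\delta(R+1/\ell)^{|\mathbf j|}\qquad(|\mathbf j|\le3).$$

The second moments yield $\pi_0R^2\le p+C\delta(R+1/\ell)^2$, and hence $R\le C$. All moments of degree at most three therefore differ by at most $Ce$.

The measure $\tilde Q$ has mean zero and covariance $I$. It has the same third moments as $\tilde\rho$, because those of $F$ vanish. Standardise $\tilde\nu$ to mean zero and covariance $I$; this changes its third moments by at most $Ce$. Finally,

$$I-\operatorname{Cov}\tilde\rho=\theta^2\Gamma^{-1/2}\Sigma\Gamma^{-1/2}\succeq0$$

has norm at least $c\theta^2/\ell^2$. Lemma A.4 gives $\theta^2/\ell^2\le C\delta/\ell^3$. Thus $\delta\ge c\theta^2\ell\ge c\theta^3$. ∎

#### Proof of Lemma A.4

All atoms have norm at most $\sqrt{p/\pi_0}$, so the atoms and weights range over a compact set.

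*The case $p=3$.* We use the classical Aronhold invariant of a ternary cubic. For independent draws $X_1,\dots,X_4$ from a centred measure $\sum_{k=1}^4w_k\delta_{a_k}$, let

$$S=E\prod_{j=1}^4\det(X_l:l\ne j).$$

The product is a cubic form in each $X_l$, so $S$ is a fixed polynomial in $M_3$.

Let $W$ be the $4\times4$ matrix with columns $(1,a_k')'$, and let $D=\det W$. Since $Ww=(1,0,0,0)'$, multiplication by the adjugate of $W$ gives $\det(a_l:l\ne j)=(-1)^{j+1}Dw_j$. The product defining $S$ vanishes if two draws coincide. It equals $D^4\prod_kw_k$ for each of the 24 orderings of the atoms.

The determinant of the covariance matrix is $\det(W\operatorname{diag}(w)W')=D^2\prod_kw_k$. Therefore

$$S=24\,(\det\operatorname{Cov})^2.$$

Polynomials are Lipschitz on bounded sets, so $1-(\det\operatorname{Cov}\rho)^2\le C\|M_3(\rho)-M_3(\nu)\|$. Since $0\preceq\operatorname{Cov}\rho\preceq I$, the left side is at least $\|I-\operatorname{Cov}\rho\|$.

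*The case $p\ge4$.* Label the atoms $0,\dots,p$ and put $v_k=w_k^{1/3}a_k$, so that $M_3=\sum_kv_k^{\otimes3}$. For a centred measure with covariance $I$, the $v_k$ span $\mathbb R^p$. Their only linear relation, up to scale, is $\sum_kw_k^{2/3}v_k=0$. Hence any $p$ of them are linearly independent.

Kruskal's (1977) theorem implies the following for such vectors: if $3p\ge2(p+1)+2$, then $\sum_kv_k^{\otimes3}$ has only one expression as a sum of at most $p+1$ rank-one tensors, up to order. The inequality holds because $p\ge4$.

Suppose that the lemma fails. Then there are admissible pairs with

$$\|I-\operatorname{Cov}\rho_n\|>n\|M_3(\rho_n)-M_3(\nu_n)\|.\tag{A.8}$$

Pass to a subsequence along which the atoms and weights converge. The two limits have the same third moments. By Kruskal's theorem and the injectivity of $v\mapsto v^{\otimes3}$, after relabelling, $v(\rho_n)$ and $v(\nu_n)$ have a common limit $v^*$.

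The derivative of $v\mapsto\sum_kv_k^{\otimes3}$ is injective at $v^*$. To see this, use $v_1^*,\dots,v_p^*$ as a basis, in which all coordinates of $v_0^*$ are non-zero. Let $\dot v$ be in the kernel, and put $x_i=\dot v_{0i}/v_{0i}^*$. Tensor entries with three distinct indices give $x_i+x_j+x_l=0$. As $p\ge4$, this forces $x=0$. The entries $(k,k,l)$ then give $\dot v_{kl}=0$ for all $1\le k,l\le p$.

It follows that, for large $n$,

$$\|v(\rho_n)-v(\nu_n)\|\le C\|M_3(\rho_n)-M_3(\nu_n)\|.$$

Near $v^*$, the weights are a smooth function of $v$. Indeed, $(w_k^{2/3})_k$ spans the kernel of the rank-$p$ matrix $(v_0,\dots,v_p)$, and $\sum_kw_k=1$. The covariance $\sum_kw_k^{1/3}v_kv_k'$ is therefore also smooth in $v$. Hence $\|I-\operatorname{Cov}\rho_n\|\le C\|M_3(\rho_n)-M_3(\nu_n)\|$ for large $n$, contradicting (A.8). ∎
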